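# One Expert per Product: A Short Proof That Neural Additive Experts Approximate Pairwise Interaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Additive Experts (NAEs) assign a softmax-gated mixture of experts to each feature. The main expressivity theorem of Xiong, Sinha and Zhang (2026) states that NAEs uniformly approximate every generalized additive model with pairwise interactions, using one expert per main effect and two per separable product. We give a short, self-contained proof that needs only one expert per product. The main-effect expert receives almost all of the gate's weight, so the softmax denominator is close to one, while the numerator is exactly the desired sum. The argument uses neither the Stone–Weierstrass theorem nor a two-expert product construction. It also accounts for the normalization shared by all experts of a feature, which the original proof leaves untreated.

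## 1 INTRODUCTION

Generalized additive models (GAMs) are easy to inspect because each feature contributes through its own univariate function (Hastie and Tibshirani, 1986; Agarwal et al., 2021). For the same reason, they cannot express interactions. GA²Ms add a bivariate function for each pair of features (Lou et al., 2013). Neural Additive Experts (Xiong et al., 2026) instead keep one contribution per feature and let the other features influence it through a gate.

The main expressivity guarantee for this design is Theorem 2 of Xiong et al. (2026). It states that every GA²M can be approximated uniformly, to any accuracy, by an NAE whose $i$-th feature has

$$K_i\le 1+2\sum_{j\ne i}M_{ij} \tag{1}$$

experts. Here $M_{ij}$ is the number of products $u(x_i)v(x_j)$ used to approximate the interaction between features $i$ and $j$. The restatement in their supplement also requires context-only gating.

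The obstacle to proving this is that the target is a *sum*, whereas a softmax gate computes an *average*. We remove the obstacle with one observation. For positive $v_k$ and $t$, the average of the values $u_0,\,u_1/t,\dots,u_L/t$ with weights $1,\,tv_1,\dots,tv_L$ is

$$\frac{u_0+u_1v_1+\dots+u_Lv_L}{1+t(v_1+\dots+v_L)},$$

which tends to its numerator as $t\to0$.

This note makes three contributions:

- It proves the full theorem, including the bound (1) and context-only gating, from this identity and uniform continuity.
- It halves the number of experts spent on interactions, for every choice of separable approximation.
- It works directly with the model's single softmax per feature, so no separate step is needed to combine the products.

## 2 NEURAL ADDITIVE EXPERTS

We recall the model in the dense-routing form used for the theory in Xiong et al. (2026).

### 2.1 Encoders and Experts

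Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$, with each $\mathcal X_i\subset\mathbb R$ nonempty and compact. Feature $i$ has an encoder $E_i:\mathcal X_i\to\mathbb R^d$ and $K_i$ experts $g_{ik}:\mathbb R^d\to\mathbb R$, indexed by $k=0,\dots,K_i-1$. The output of expert $k$ is $g_{ik}(E_i(x_i))$. As in the original construction, the encoders and experts may be any continuous functions, and $d$ may be chosen freely.

### 2.2 Gating and Aggregation

The logits for feature $i$ form the vector

$$\varphi_i(x)=\mu_i+\sum_{j=1}^n A_{ji}^{\top}E_j(x_j),\qquad \mu_i\in\mathbb R^{K_i},\quad A_{ji}\in\mathbb R^{d\times K_i}. \tag{2}$$

The contribution of feature $i$, called its *head*, and the prediction are

$$o_i(x)=\frac{\sum_k e^{\varphi_{ik}(x)}\,g_{ik}(E_i(x_i))}{\sum_k e^{\varphi_{ik}(x)}},\qquad \hat y(x)=\omega_0+\sum_{i=1}^n o_i(x). \tag{3}$$

We call the gating *context-only* if each logit $\varphi_{ik}$ is either constant or a function of a single feature other than $x_i$.

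## 3 THEORETICAL ANALYSIS

All functions below are continuous, and $\|\cdot\|$ is the supremum norm.

**Model classes.** A GA²M is a function

$$f(x)=\omega_0+\sum_i f_i(x_i)+\sum_{i<j}f_{ij}(x_i,x_j).$$

A GAM is a GA²M without pairwise terms. A *separable sum with $M$ terms* is a function of the form $\sum_{m=1}^M u_m(x_i)v_m(x_j)$.

### 3.1 Separable approximation by local averaging

The following classical fact shows that the numbers $M_{ij}$ can be taken finite. We include its standard partition-of-unity proof.

**Lemma 1 (Local averaging).** For every $h:\mathcal X_i\times\mathcal X_j\to\mathbb R$ and $\eta>0$, there is a separable sum $s$ with $\|h-s\|\le\eta$.

*Proof.* By uniform continuity, choose $\delta>0$ such that $|h(a,b)-h(a,z)|\le\eta$ whenever $|b-z|<\delta$. Cover $\mathcal X_j$ by open balls of radius $\delta$ centered at $z_1,\dots,z_M\in\mathcal X_j$, and put

$$w_m(b)=\max\{0,\ \delta-|b-z_m|\},\qquad s(a,b)=\sum_{m=1}^M h(a,z_m)\,\frac{w_m(b)}{\sum_l w_l(b)}.$$

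The denominator is positive because the balls cover $\mathcal X_j$. Only terms with $|b-z_m|<\delta$ contribute, so $s(a,b)$ is a weighted average of numbers within $\eta$ of $h(a,b)$. ∎

### 3.2 From GA²M to NAE via a dominant expert

**Theorem 1 (GA²M containment with one expert per product).** Let $f$ be a GA²M and let $\epsilon>0$. The pairwise terms $f_{ij}$ can be replaced by separable sums so that the resulting function $\tilde f$ satisfies $\|f-\tilde f\|<\epsilon$. For *any* such replacement, with $M_{ij}=M_{ji}$ terms for the pair $\{i,j\}$, there is an NAE with linear experts and context-only gating such that $\|\hat y-f\|<\epsilon$ and

$$K_i=1+\sum_{j>i}M_{ij}.$$

In particular, (1) holds.

*Proof.* A replacement exists by Lemma 1 with $\eta=\epsilon/n^2$. Given any replacement, assign each product to the smaller of its two feature indices. Then $\tilde f=\omega_0+\sum_iF_i$, where

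$$F_i=u_{i0}+\sum_{k=1}^{K_i-1}u_{ik}v_{ik},$$

each $u_{ik}$ is a function of $x_i$, and each $v_{ik}$ is a function of one feature $x_j$ with $j>i$. We may assume that every $v_{ik}$ is positive: write $uv=u(v+c)-cu$ with $c>\|v\|$, and absorb $-cu$ into $u_{i0}$.

For $t>0$, define head $i$ as follows.

| Expert | Output | Logit |
|---|---|---|
| $k=0$ | $u_{i0}$ | $0$ |
| $1\le k<K_i$ | $u_{ik}/t$ | $\log t+\log v_{ik}$ |

To realize these choices, let the coordinates of $E_j$ be those functions $u_{ik}$ and $\log v_{ik}$ whose argument is $x_j$, padded with zeros to a common length $d$. Each output in head $i$ is then a multiple of a coordinate of $E_i$. Each logit with $k\ge1$ is a bias plus a coordinate of some $E_j$ with $j\ne i$, so it has the form (2). Thus we have an NAE with linear experts and context-only gating.

Put $V_i=\sum_{k\ge1}v_{ik}\ge0$. Substituting into (3) gives

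$$o_i=\frac{F_i}{1+tV_i}. \tag{4}$$

Hence $|o_i-F_i|\le t\,|V_iF_i|$, and

$$\|\hat y-f\|\le\|\tilde f-f\|+t\sum_i\|V_iF_i\|.$$

Neither $V_i$ nor $F_i$ depends on $t$, so the right side is less than $\epsilon$ for small $t$. ∎

If all heads must have the same size $K=\max_iK_i$, pad the shorter sums $F_i$ with terms $u=0$, $v=1$. The proof also applies to compact metric feature domains, the setting of the original supplement, on reading $|b-z|$ as the distance. Finally, for a GAM we may take every $M_{ij}=0$. Then $K_i=1$ and $V_i=0$, so (4) gives exact containment of GAMs, which is Theorem 1 of Xiong et al. (2026).

### 3.3 Comparison with the two-expert construction

Xiong et al. (2026) obtain separable sums from the Stone–Weierstrass theorem. They realize each product by two experts with outputs $\pm Cu$ and logits $\alpha\pm\operatorname{arctanh}(v/C)$, realize each main effect by a further expert, and add the results. We keep their reduction to separable sums and their assignment of products to heads. Equation (4) replaces the product construction, the main-effect construction and the addition step.

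The addition step needs more justification than it receives there. Their product lemma normalizes over two experts, while (3) normalizes over the whole head. For example, take $f=x_1x_2$ on $[-\tfrac12,\tfrac12]^2$, with $C=1$, $\alpha=0$, and a main-effect expert with output $0$ and logit $0$. Under a single softmax, the three experts produce

$$\frac{2x_1x_2}{2+\sqrt{1-x_2^2}},$$

which is not a constant multiple of $f$. The issue does not arise in (4), which is computed with the full denominator.

Our construction uses expert outputs of order $1/t$. The containment theorem places no restriction on their size, although it would matter when training with the expert-variation penalty, the subject of a separate result that we do not revisit. Appendix A shows how to repair the two-expert route when exact realization of $\tilde f$ is wanted.

## 4 RELATED WORK

### 4.1 Additive Models

GAMs (Hastie and Tibshirani, 1986) have been extended with pairwise terms (Lou et al., 2013) and with neural shape functions (Agarwal et al., 2021). Recent approximation results cover additive networks with input projections (Phan et al., 2026) and with higher-order components (Park et al., 2026). Those results concern other architectures. The NAE model and its containment theorem are due to Xiong et al. (2026), whose argument is the only earlier one for (1) that we know of.

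### 4.2 Mixtures of Experts

Mixtures of experts were introduced by Jacobs et al. (1991). Benaïm (1994) proved universal approximation for normalized Gaussian networks. Nguyen et al. (2016, Theorem 7) used Stone–Weierstrass to show that softmax mixtures with affine logits and constant experts are dense in the continuous functions on any compact subset of $\mathbb R^n$.

Their theorem already yields qualitative approximation by NAEs if a gate may read all features. It gives neither context-only gating nor the bound (1). Indeed, their construction for adding two mixtures multiplies the numbers of experts.

### 4.3 Removing Softmax Normalization

Making a softmax denominator nearly constant with a dominant logit is a known device in the study of transformers. Giannou et al. (2023, Appendix A.4) use it, together with a linearization of the exponential, to approximate matrix products. Saha et al. (2026, Appendix A.1) also simulate unnormalized attention with normalized attention. Our proof adapts the dominant-logit device to NAEs. Since an encoder can supply $\log v$, no linearization is needed. Since the dominant expert carries the main effect, it adds nothing to the expert count.

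## 5 CONCLUSION

The GA²M containment theorem follows from local averaging and the identity $o_i=F_i/(1+tV_i)$. The proof applies to any separable approximation, respects the shared softmax in each head, and uses one expert for each product.

## A EXACT REALIZATION WITH TWO EXPERTS PER PRODUCT

This appendix is not needed for Theorem 1. It shows that the paired experts of Xiong et al. (2026) realize $\tilde f$ exactly once their logits and outputs are adjusted.

Consider a head with target $F=u_0+\sum_{k=1}^Lu_kv_k$, and put $K=1+2L$. Move a constant factor from each $v_k$ to $u_k$ so that $\|v_k\|<1$. Use one expert with output $Ku_0$ and logit $0$. For each $k\ge 1$, use two experts with outputs $\pm Ku_k/2$ and logits $\log(1\pm v_k)$, with matching signs. Build the encoders by listing these functions, as in Theorem 1.

The denominator in (3) is

$$1+\sum_{k=1}^L\big[(1+v_k)+(1-v_k)\big]=K,$$

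and the numerator is

$$Ku_0+\frac K2\sum_{k=1}^Lu_k\big[(1+v_k)-(1-v_k)\big]=KF.$$

The head therefore equals $F$, and its number of experts satisfies (1).
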